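# The Mixing Time of Near-Optimal Steady-State Policies in Multichain MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Stationary policies that meet steady-state specifications in a multichain Markov Decision Process (MDP) may approach the optimal average reward without attaining it. We ask how long the fastest $\epsilon$-optimal policy takes to reach its steady state. For an MDP with $n_L$ specifications, the least mixing time is either bounded or $\Theta(\epsilon^{-1/k})$ for an **integer** $k$ between $1$ and $n_L$, and every such $k$ occurs. This holds for edge-preserving, class-preserving and unrestricted stationary policies. We identify $k$ as the number of rounds in a pruning procedure on an optimal face, and we attain the optimal order by linear programming. In contrast, if convergence is measured only from the prescribed initial distribution, the possible exponents are all the rational numbers in $[0,1]$.

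## 1. Introduction

Steady-state planning seeks a policy that maximizes average reward while keeping the long-run frequencies of labeled sets of states within given intervals. Such specifications can express how often a machine is serviced or a site is patrolled. They concern a limit, so their usefulness depends on how soon that limit is approached.

Atia, Beckus, Alkhouri, and Velasquez (2021) studied this problem in multichain MDPs over three nested classes of stationary policies: edge-preserving (EP), class-preserving (CP), and class-preserving up to unichain (CPU). The optimum need not be attained, so they impose a small positive floor on certain frequencies and let it tend to zero. The resulting policies can depend on very rare transitions. Their simulations exhibit slow convergence, which they reduce by limiting the time spent in transient states. That remedy does not affect delays inside the terminal components. We determine how much delay is unavoidable.

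**Summary of contributions.** We make four contributions. First, we give a linear program (LP) with a mixing budget. Up to an additive diameter term, it controls the mixing time within a factor $4|S|^2$, whatever the transition probabilities (Theorem 1).

Second, we determine the order of the least mixing time of $\epsilon$-optimal EP, CP and CPU policies on every instance that has a feasible EP policy. It is $\epsilon^{-1/k}$ for all three classes, where $k$ is a combinatorial depth that is either infinite or at most the number of specifications (Theorem 2). When the depth is finite, basic solutions of the LP with a uniform floor need time of order at least $1/\epsilon$ (Proposition 1).

Third, we extend the classification to every class of policies defined by supports, and show that all the permitted exponents occur (Theorems 3 and 4). In particular, any instance that admits mixing time $o(1/\epsilon)$ admits $O(1/\sqrt\epsilon)$.

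Fourth, we show that the corresponding exponents for convergence from the initial distribution are exactly the rationals in $[0,1]$ (Theorem 5).

**Organization:** Section 2 fixes notation and Section 3 reviews related work. Section 4 formulates the problem, Section 5 solves it, and Section 6 treats convergence from the initial distribution. Section 7 concludes. Technical lemmas are in Appendix A and the main proofs are in Appendix B.

## 2. Preliminaries and Notation

All vector norms and distances are $\ell_1$. Constants $c,C>0$, and those in asymptotic notation, may depend on the instance but not on $\epsilon$ or the policy.

**Definition 1 (Labeled MDP).** A labeled MDP (LMDP) has a set $S$ of $n$ states, finite action sets $A(s)$, transition probabilities $T(s'|s,a)$, rewards $R(s,a)$, an initial distribution $\beta$, and $n_L$ specifications $(L_j,[l_j,u_j])$ with $L_j\subseteq S$.

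We delete the states that cannot be reached from the support of $\beta$. The terminal strongly connected components (TSCCs) of the transition graph are $C_1,\dots,C_m$, and $F$ is the set of remaining states.

A stationary policy $\pi$ induces a transition matrix $T_\pi$ with Cesàro limit $T_\pi^\infty$. Its steady-state distribution is $x^\pi_{sa}=(\beta T_\pi^\infty)_s\,\pi(a|s)$, and its reward is $R\cdot x^\pi$. For a vector $z$ indexed by state-action pairs and sets $J,J'\subseteq S$, write
$$z_s=\sum_a z_{sa},\qquad z(J)=\sum_{s\in J}z_s,\qquad z(J,J')=\sum_{s\in J,\,a,\,s'\in J'}z_{sa}T(s'|s,a),$$
and let $\partial z(J)=z(J,S\setminus J)$. The policy $\pi$ is *feasible* if $l_j\le x^\pi(L_j)\le u_j$ for all $j$.

Our proofs allow a specification to be any two-sided linear constraint on $x^\pi$. Our examples use constraints with coefficients in $\{-1,0,1\}$, and Lemma 5 converts each of them into a single label.

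**Definition 2 (Policy classes; Atia et al., 2021).** A stationary policy is in $\Pi_{CPU}$ if its chain has exactly one reachable recurrent class in each TSCC and none in $F$. It is in $\Pi_{CP}$ if, in addition, these classes are the TSCCs themselves. It is in $\Pi_{EP}$ if it also plays every action of every TSCC state with positive probability. The class of all stationary policies is $\Pi_S$.

A class is *support-defined* if membership depends only on $\{(s,a):\pi(a|s)>0\}$. All four classes above are support-defined.

**Definition 3 (Frequency polytope).** Let $Q$ be the set of $z\ge0$ satisfying
$$
\begin{aligned}
z_s&=z(C_i,s) &&(s\in C_i,\ i\le m),\\
z_s&=\beta_s+z(F,s) &&(s\in F),\\
z(C_i)&=\beta(C_i)+z(F,C_i) &&(i\le m).
\end{aligned}\tag{1}
$$
Let $x[z]$ agree with $z$ on the TSCCs and vanish on $F$, and put $X=\{x[z]:z\in Q\}$.

Thus $z$ records long-run frequencies on the TSCCs and expected visit counts on $F$. The set $X$ is a polytope of probability vectors, and it equals the polytope $X_0$ of Atia et al. (2021). We have only eliminated their auxiliary variables on the TSCCs. These can be recovered because, for an irreducible stochastic matrix $P$, every zero-sum vector equals $y(I-P)$ for some $y\ge0$.

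The *flow graph* of $x\in X$ has an edge $(s,s')$ when $x(s,s')>0$. By the balance equations in the first line of (1), it splits the support of $x$ into closed, strongly connected *components*. We call $x$ *connected* if each TSCC contains at most one component.

## 3. Related Work

Linear programming for constrained multichain MDPs is developed by Kallenberg (1983). Ross and Varadarajan (1989) construct nearly optimal stationary policies for communicating MDPs under sample-path constraints by a parametric LP. Velasquez (2019) and Atia et al. (2021) enforce connectivity through positivity, flow or cut constraints. These constraints ask that certain flows be nonzero. Ours compare the flow across a cut with the mass behind it. Finite memory removes the need for approximation (Brázdil et al., 2014), so the delays studied here are a cost of stationarity.

Boyd, Diaconis, and Xiao (2004) optimize the mixing rate of a reversible chain with a prescribed stationary distribution. The closest quantitative result we know is that of Olesker-Taylor and Zanetti (2024). On an undirected graph $G$, they obtain relaxation time at most $12(\operatorname{diam}G)^2/\epsilon$ by perturbing a target distribution by $\epsilon$. Their construction superimposes one small flow on another, as ours does when $k=1$. We treat a polytope of targets in an arbitrary MDP and prove matching bounds for each instance. Klaška et al. (2024) study whether frequency objectives hold in finite windows. They prove NP-hardness and give a gradient method for finite-memory policies. We know of no earlier classification of the dependence of mixing time on the optimality gap.

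Several of our tools are classical. Lemmas 1 and 2 are versions of standard comparisons between mixing times, hitting times and conductance (Aldous & Fill, 2002; Lovász & Kannan, 1999). Lemma 3 is an elementary case of the error bound of Hoffman (1952). Our pruning procedure resembles end-component decomposition (Courcoubetis & Yannakakis, 1995) and facial reduction (Borwein & Wolkowicz, 1981). The idea that the number of reduction steps governs an error exponent comes from Sturm (2000), who treats semidefinite systems. Puiseux expansions were applied to stochastic games by Bewley and Kohlberg (1976).

## 4. Fastest Steady-State Policy Synthesis: Problem Formulation

### 4.1 Challenges and Limitations

The following example shows why a single small parameter does not suffice.

**Example 1 (Star).** There are a center $s_0$ and leaves $s_1,\dots,s_k$, and the agent starts at $s_1$. It can stay where it is, or move between the center and a leaf. Let $p_j$ be the frequency of staying at $s_j$, and let $f_j$ be the frequency of moving from $s_0$ to $s_j$. The move from $s_0$ to $s_k$ has reward $-1$, and all other rewards are zero. The $k$ specifications are
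$$p_1=\tfrac12,\qquad f_j\le p_{j+1}\quad(1\le j<k).$$

An $\epsilon$-optimal policy has $f_k\le\epsilon$. For $k=1$, leaving $s_1$ therefore takes at least about $1/(2\epsilon)$ steps.

For $k=2$, the agent can raise $f_1$ at no cost. But this puts mass at least $f_1$ on $s_2$, which then takes at least $f_1/\epsilon$ steps to leave. The delays $1/f_1$ and $f_1/\epsilon$ balance at $\epsilon^{-1/2}$.

For general $k$, the choice $f_j=p_{j+1}=\epsilon^{j/k}$ for $j<k$, with $f_k=\epsilon$, lets the agent leave every leaf in expected time $O(\epsilon^{-1/k})$. It uses $k$ different small scales.

### 4.2 Problem Setup

**Definition 4 (Mixing time).** For a distribution $\mu$ on $S$, let
$$\operatorname{lag}_\pi(\mu)=\sup_{N\ge1}\Big\|\sum_{t=0}^{N-1}\mu\,(T_\pi^t-T_\pi^\infty)\Big\|.$$
The mixing time $\tau(\pi)$ is the maximum of $1$ and the values $\operatorname{lag}_\pi(e_s)$, where $e_s$ is the point mass at a state $s$ reachable under $\pi$.

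From any state the agent may occupy, the expected frequencies over the next $N$ steps are thus within $\tau(\pi)/N$ of their limit. The definition allows periodicity and multiple recurrent classes. It agrees with the usual Cesàro mixing time within a factor of three (see Appendix A).

**Problem Definition.** Let $\Pi$ contain a feasible policy, and let $R^*_\Pi$ be the supremum of the rewards of its feasible policies. Determine the growth, as $\epsilon\to0$, of
$$\tau_\Pi(\epsilon)=\inf\{\tau(\pi):\pi\in\Pi\text{ is feasible and }R\cdot x^\pi\ge R^*_\Pi-\epsilon\}.$$
As in Atia et al. (2021), the specifications must hold exactly, and only the reward is approximate.

## 5. Linear Programming Based Solutions

We first express a mixing budget by linear constraints, and then determine how much reward the budget costs. All proofs are in the appendices.

### 5.1 Synthesis under a Mixing Budget

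A *root set* $W=\{w_1,\dots,w_m\}$ consists of one state $w_i$ from each $C_i$. Its *blocks* are $F$ and the sets $C_i\setminus\{w_i\}$. For $\theta\ge1$, the program $\mathrm{LP}(W,\theta)$ maximizes $R\cdot x[z]$ over $z\in Q$, subject to the specifications on $x[z]$ and
$$z(J)\le\theta\,\partial z(J)\qquad\text{for every }J\text{ contained in a block}.\tag{2}$$

By the max-flow min-cut theorem, (2) says that the states $s$ of each block can simultaneously send $z_s$ units out of that block, under edge capacities $\theta z(s,s')$. The program therefore has a formulation of polynomial size.

Given $z$, define $\pi_z(a|s)=z_{sa}/z_s$ when $z_s>0$. At the other states of $C_i$, let $\pi_z$ follow a policy minimizing the expected time to reach $w_i$. Elsewhere it is arbitrary. Let $\Delta$ be the largest minimal expected travel time between two states of the same TSCC.

**Theorem 1.**
1. *If $\pi\in\Pi_{CPU}$ is feasible, then for some root set $W$ the program $\mathrm{LP}(W,n\tau(\pi))$ has a feasible point $z$ with $x[z]=x^\pi$.*
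2. *If $z$ is feasible for $\mathrm{LP}(W,\theta)$, then $x^{\pi_z}=x[z]$ and $\tau(\pi_z)\le4(n\theta+\Delta)$. If $z$ is positive on all TSCC pairs, then $\pi_z\in\Pi_{EP}$.*

### 5.2 The Exponent for Edge- and Class-Preserving Policies

Let $R^*$ be the maximum of $R\cdot x$ over the points of $X$ that meet the specifications, and let $O_0$ be the set of maximizers. These are the value and the optimal frequencies of the program $\mathrm{LP}_3$ of Atia et al. (2021).

**Definition 5 (Depth).** Fix a root set $W$. Given $O_j\ne\emptyset$, let $G_j$ be the union of the flow graphs of its points. Let $U_j$ be the set of states from which $W$ can be reached in $G_j$, including $W$ itself. Put
$$O_{j+1}=\{x\in O_j:x(S\setminus U_j)=0\}.$$
Let $k(W)$ be the first $j$ with $O_j=\emptyset$, or $\infty$ if there is none. The *depth* of the LMDP is $k=\max_W k(W)$.

Each round forbids mass on states that cannot reach a root. Through the specifications, this may remove edges elsewhere and force another round. We use the convention $1/\infty=0$.

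**Theorem 2.** *Suppose that some EP policy is feasible, and let $k$ be the depth. For each $\Pi\in\{\Pi_{EP},\Pi_{CP},\Pi_{CPU}\}$, we have $R^*_\Pi=R^*$ and*
$$\tau_\Pi(\epsilon)=\Theta(\epsilon^{-1/k}).$$
*Moreover, $k=\infty$ if and only if $O_0$ contains a connected point. Otherwise $1\le k\le n_L$.*

Atia et al. (2021, Theorem 5) use connectedness as a sufficient condition for extracting an optimal CPU policy. Theorem 2 shows that it is also the exact condition for bounded mixing time. When some EP policy is feasible, passing to CP or CPU policies changes neither the supremum of the reward nor the exponent.

### 5.3 Beyond Class-Preserving Policies

The next result assumes only that the problem is feasible. It also covers policies that stay forever outside the TSCCs.

**Theorem 3.** *For every LMDP and every support-defined class $\Pi$ containing a feasible policy, there is $k\in\{1,\dots,n_L\}\cup\{\infty\}$ such that $\tau_\Pi(\epsilon)=\Theta(\epsilon^{-1/k})$.*

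**Theorem 4.** *For all integers $1\le k\le n_L$, there is a communicating LMDP with deterministic transitions and $n_L$ specifications for which $\tau_\Pi(\epsilon)=\Theta(\epsilon^{-1/k})$ for each $\Pi\in\{\Pi_{EP},\Pi_{CP},\Pi_{CPU},\Pi_S\}$.*

### 5.4 Additional Insights

**Ties.** If $k(W)$ is finite, the sets $O_j$ are strictly decreasing faces of $O_0$, so $k(W)\le\dim O_0+1$. A unique optimum therefore gives $k\in\{1,\infty\}$. The intermediate exponents come from combining different optimal solutions at different scales.

**A uniform floor.** The program $\mathrm{LP}_1(\delta)$ of Atia et al. (2021) adds to $\mathrm{LP}_3$ the constraints $x_{sa}\ge\delta$ on all TSCC pairs. Its basic solutions miss the optimal order whenever $2\le k<\infty$.

**Proposition 1.** *In the setting of Theorem 2, suppose $k<\infty$. Let $\pi_\delta$ be an EP policy whose steady-state distribution is given by a basic optimal solution of $\mathrm{LP}_1(\delta)$. As $\delta\to0$, its optimality gap is $\Theta(\delta)$ and $\tau(\pi_\delta)=\Omega(1/\delta)$.*

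**Computing the depth.** The only computational difficulty is the choice of roots.

**Proposition 2.** *For rational instances as in Theorem 2, the depth is computable in polynomial time when $m$ is bounded. For unrestricted $m$, deciding whether $k=\infty$ is NP-complete, even with one specification.*

## 6. Extension: Convergence from the Initial Distribution

A designer may care only about expected frequencies measured from time zero. Put $b(\pi)=\max\{1,\operatorname{lag}_\pi(\beta)\}$, so that $b(\pi)\le\tau(\pi)$. Define $b_\Pi(\epsilon)$ as in Section 4.2, with $b$ in place of $\tau$.

A policy can now tolerate a slow cut if it initially sends nearly the right mass to each side. This changes the set of possible exponents.

**Theorem 5.**
1. *For every LMDP and every support-defined $\Pi$ containing a feasible policy, $b_\Pi(\epsilon)=\Theta(\epsilon^{-\alpha})$ for some rational $\alpha\in[0,1]$.*
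2. *Every rational $\alpha\in[0,1]$ occurs in a communicating LMDP with deterministic transitions, simultaneously for $\Pi_{EP}$, $\Pi_{CP}$ and $\Pi_{CPU}$.*

## 7. Conclusion

With $n_L$ specifications, the exponent of the least mixing time belongs to $\{0,1/n_L,\dots,1/2,1\}$, and each value occurs. For edge- and class-preserving policies, pruning the optimal face gives the exponent, and an LP with weighted cut constraints attains it. Measured from the initial distribution alone, the exponent can be any rational number in $[0,1]$. The constants in these asymptotic statements depend on the instance, while Theorem 1 gives explicit bounds for any fixed budget.

## Appendix A. Technical Lemmas

For a finite stochastic matrix $P$, let $D_N=\sum_{t<N}(P^t-P^\infty)$. The deviation matrix $D$ is the Cesàro limit of $D_N$. It is the group inverse of $I-P$, its rows sum to zero, and $(I-P)D=D(I-P)=I-P^\infty$ (Puterman, 1994, Appendix A). We use the maximum row norm for matrices. For a policy's chain restricted to its reachable states, $\tau=\max\{1,\sup_N\|D_N\|\}$, and hence $\|D\|\le\tau$.

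The Cesàro mixing time is the least $N_0$ for which $K=N_0^{-1}\sum_{t<N_0}P^t$ satisfies $\|K-P^\infty\|\le1/2$. Clearly $N_0\le3\tau$. Conversely, $D_N=D_N(K-P^\infty)+D_N(I-K)$, and $D_N(I-P^t)=(I-P^N)\sum_{u<t}P^u$ has norm at most $2t$. Thus $\|D_N\|\le\|D_N\|/2+N_0$, and $\tau\le2N_0$.

**Lemma 1.** *Consider a chain on at most $n$ states, and let $W$ consist of one state from each recurrent class. Let $H$ be the largest expected time to hit $W$. Then $\tau\le\max\{1,4H\}$. If each state of $W$ has the largest stationary probability in its class, then $H\le n\tau$.*

*Proof.* Let $\sigma$ be the hitting time of $W$, and let $p_{sw}$ be the probability, starting from $s$, of hitting $W$ at $w$. Let $\nu_w$ be the stationary distribution of the class of $w$, and put $V(s)=\sum_{t<N}e_sP^t$.

The time windows $[0,N)$ and $[\sigma,\sigma+N)$ differ in at most $2\sigma$ steps. By the strong Markov property,
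$$\Big\|V(s)-\sum_wp_{sw}V(w)\Big\|\le2H.$$
Averaging over $s\sim\nu_w$ gives $\|N\nu_w-V(w)\|\le2H$. Since $e_sP^\infty=\sum_wp_{sw}\nu_w$, we obtain $\|D_N\|\le4H$.

For the second claim, let $\phi(w)=1/\nu_w(w)\le n$ on $W$ and $\phi=0$ elsewhere. Then $P^\infty\phi=1$, so $g=D\phi$ satisfies $Pg=g+1$ off $W$. The rows of $D$ sum to zero, so $|g|\le n\tau/2$. Optional stopping gives $\mathbb E_s\sigma=\mathbb E_sg(S_\sigma)-g(s)\le n\tau$. ∎

**Lemma 2.** *Let $B$ be a set of states of a chain $P$. Suppose that $z_s>0$ and $z_s\ge\sum_{s'\in B}z_{s'}P(s',s)$ for all $s\in B$. Write $\partial z(J)=\sum_{s\in J,s'\notin J}z_sP(s,s')$, and let $h(s)$ be the expected time to leave $B$ from $s$.*

1. *If $h\le H$, then $z(J)\le H\,\partial z(J)$ for all $J\subseteq B$.*
2. *If $z(J)\le\theta\,\partial z(J)$ for all $J\subseteq B$, then $h\le|B|\theta$.*

*Proof.* For $s\in J$, put $\iota(s)=z_s-\sum_{s'\in J}z_{s'}P(s',s)$. These numbers are nonnegative and sum to $\partial z(J)$. For every function $g$,
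$$\sum_{s\in J}z_s(g-Pg)(s)=\sum_{s\in J}\iota(s)g(s)-\sum_{s\in J,\,s'\notin J}z_sP(s,s')g(s').\tag{3}$$

For part 1, let $g$ be the expected time to leave $J$. The left side of (3) is $z(J)$, and the right side is at most $H\,\partial z(J)$.

For part 2, no nonempty subset of $B$ is closed, so $h$ is finite. Let $0=c_0<\dots<c_r$ be its values, where $r\le|B|$. For $j\ge1$, apply (3) with $g=h$ and $J=\{h\ge c_j\}$. This gives $z(J)\ge(c_j-c_{j-1})\,\partial z(J)$, and hence $c_j-c_{j-1}\le\theta$. ∎

We adopt the convention $\operatorname{dist}(x,\emptyset)=1$.

**Lemma 3.** *Let $\ell$ be a nonnegative affine function on a nonempty polytope $Y$, and let $Y'$ be its zero set in $Y$. There is $C$ such that $\operatorname{dist}(x,Y')\le C\ell(x)$ for all $x\in Y$.*

*Proof.* If $Y'$ is empty, $\ell$ has a positive minimum on $Y$. Otherwise, write $x$ as a convex combination of vertices. The vertices outside $Y'$ have total weight $O(\ell(x))$, and we replace them by a vertex of $Y'$. ∎

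**Lemma 4.** *Suppose $O_0\neq\emptyset$. If $O_0$ contains a connected point, then $k(W)=\infty$ for some $W$. Otherwise $k(W)\le n_L$ for every $W$.*

*Proof.* Given a connected $x\in O_0$, choose $w_i$ in its support whenever $x(C_i)>0$. If $x\in O_j$, its support lies in $U_j$, so $x\in O_{j+1}$. This proves the first claim.

Now suppose that $O_0$ has no connected point, and fix $W$.

*Step 1: a replacement property.* Eliminating the variables on $F$ from (1) describes $X$ by balance, nonnegativity, and linear inequalities on the masses $x(C_i)$. A face $Y$ of $X$ is obtained by making some of the inequalities tight. Hence a point of $Y$ stays in $Y$ if we replace its part on $C_i$ by a nonnegative balanced vector of the same mass, provided this vector uses only pairs that are positive somewhere on $Y$.

In particular, every vertex of $X$ is connected. Otherwise we could replace its part on some $C_i$ by a multiple of a single component, and obtain a second point of a zero-dimensional face.

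*Step 2: faces whose relative interiors are connected.* For $0\le j<k(W)$, let $X_j$ be the smallest face of $X$ containing $O_j$. Put
$$Y_j=\{x\in X_j:x(S\setminus U_j)=0\},\qquad X_{-1}=Y_{-1}=X.$$
Each $Y_j$ is a face of $X$ containing $O_{j+1}$. We claim that all points in its relative interior are connected.

For $j=-1$, these points are positive on all TSCC pairs, because the steady-state distribution of the uniform policy is.

For $j\ge0$, take $x^j\in\operatorname{relint}O_j\subseteq\operatorname{relint}X_j$. Its support is maximal in $X_j$, and its flow graph is $G_j$. Its restriction $u_i$ to $U_j\cap C_i$ is therefore either zero or the component through $w_i$. On $C_i$, every point of $Y_j$ uses only pairs used by $u_i$.

Let $x\in\operatorname{relint}Y_j$ have $x(C_i)>0$. Replacing its part on $C_i$ by the multiple of $u_i$ with the same mass gives a point of $X_j$, by Step 1, and this point lies in $Y_j$. Since $x$ has maximal support in $Y_j$, its support on $C_i$ equals that of $u_i$. The claim follows.

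*Step 3: dimension.* Let $\Lambda x=(x(L_1),\dots,x(L_{n_L}),R\cdot x)$. For $x\in X$, membership in $O_0$ depends only on $\Lambda x$. By Step 2, for $0\le j<k(W)$, the convex set $\Lambda O_j$ avoids
$$\Lambda(\operatorname{relint}Y_{j-1})=\operatorname{relint}\Lambda Y_{j-1}.$$
It therefore lies in a proper face of $\Lambda Y_{j-1}$. The preimage of that face in $Y_{j-1}$ is a face of $X$ containing $O_j$, and hence containing $X_j$. Thus
$$\dim\Lambda X_j<\dim\Lambda Y_{j-1}\le\dim\Lambda X_{j-1}.$$
Since $\dim\Lambda X\le n_L+1$, we get $\dim\Lambda X_j\le n_L-j$.

If $k(W)>n_L$, then $\Lambda$ is constant on the nonempty face $X_{n_L}$, so $X_{n_L}\subseteq O_0$. Then $O_0$ contains a vertex of $X$, which is connected by Step 1. This is a contradiction. ∎

**Lemma 5.** *An MDP with $n_L$ constraints $l\le c\cdot x\le u$, where $c_{sa}\in\{-1,0,1\}$, can be converted to an LMDP with $n_L$ labels. Stationary policies correspond bijectively. The correspondence preserves reward, feasibility, and membership in $\Pi_{EP}$ and $\Pi_{CPU}$, and it changes $\tau$ and $b$ by bounded factors. A communicating deterministic MDP remains communicating and deterministic.*

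*Proof.* For each pair $(s,a)$, insert two new states, which are traversed in order before the transition $T(\cdot|s,a)$ is drawn. Pay $3R(s,a)$ on the first of the three steps. For each constraint, form a label containing $1+c_{sa}$ of the two states inserted for $(s,a)$. Its frequency is $(1+c\cdot x)/3$.

From any distribution on the original states, the sum in Definition 4 after $3N$ steps has three times the norm of the original sum after $N$ steps. Each extra step, at the beginning or the end, changes the norm by at most $2$. This gives the claims about $\tau$ and $b$. The others are immediate. ∎

## Appendix B. Proof of Main Theorems

### Proof of Theorem 1

(1) Let $z$ equal $x^\pi$ on the TSCCs and the expected state-action visit counts on $F$. These counts are finite, and $z\in Q$. Choose $w_i$ to have the largest stationary probability in the reachable recurrent class within $C_i$. By Lemma 1, $W$ is hit in expected time at most $n\tau(\pi)$ from every reachable state.

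Let $B$ be the set of states of a given block with $z_s>0$. By (1), Lemma 2 applies to $B$, and no flow goes from $B$ to the rest of the block. Part 1 of that lemma gives (2) with $\theta=n\tau(\pi)$.

(2) Let $B=\{s\in F:z_s>0\}$. By (1), the chain of $\pi_z$ never visits $F\setminus B$. By Lemma 2, it leaves $B$ in expected time at most $|F|\theta$ from every state of $B$. The visit-count equations for this chain on $B$ therefore have a unique solution, which is $z$. By (1), the chain is absorbed in $C_i$ with probability $z(C_i)$.

Suppose $z(C_i)>0$. The support of $z$ in $C_i$ is closed, so by (2) it contains $w_i$. From any state of $C_i$, the chain enters this support in expected time at most $\Delta$. By Lemma 2, it then hits $w_i$ in expected time at most $|C_i|\theta$. Thus $C_i$ contains a single recurrent class, whose stationary distribution is proportional to $z$.

This proves $x^{\pi_z}=x[z]$, and Lemma 1 gives the bound on $\tau$. If $z$ is positive on all TSCC pairs, then every TSCC is reached and all its actions are played, so $\pi_z\in\Pi_{EP}$. ∎

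### Proof of Theorem 2

The statements about the value of $k$ are Lemma 4. By Theorem 1, no feasible CPU policy has reward above $R^*$. It suffices to prove the lower bound for CPU policies and the upper bound for EP policies, measuring gaps from $R^*$.

*Lower bound.* The bound is trivial if $k=\infty$. Otherwise, let $\pi\in\Pi_{CPU}$ be feasible with gap at most $\epsilon$. Put $x=x^\pi$ and $\theta=n\tau(\pi)$, and take $W$ from Theorem 1. Let $d_j=\operatorname{dist}(x,O_j)$. Lemma 3, applied to $R^*-R\cdot x$ on the feasible part of $X$, gives $d_0\le C\epsilon$.

For $j<k(W)$, let $x'\in O_j$ be nearest to $x$, and put $J_i=C_i\setminus U_j$. This set lies in a block. No edge of $G_j$ leaves it, so $\partial x'(J_i)=0$. By (2),
$$x(S\setminus U_j)\le\theta\sum_i\partial x(J_i)\le\theta\|x-x'\|=\theta d_j.$$
Hence $x'(S\setminus U_j)\le(\theta+1)d_j$. Lemma 3 on $O_j$ now gives
$$d_{j+1}\le d_j+\operatorname{dist}(x',O_{j+1})\le C\theta d_j.$$
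By induction, $1=d_{k(W)}\le C\epsilon\,\theta^{k(W)}\le C\epsilon\,\theta^k$. There are finitely many root sets, so $C$ can be chosen uniformly. Thus $\tau(\pi)\ge c\,\epsilon^{-1/k}$.

*Upper bound.* We first show that each $x\in X$ has a lift $z\in Q$ satisfying (2) on $F$ for some finite $\theta$. Choose a lift minimizing $z(F)$, and suppose that $\partial z(J)=0$ for some $J\subseteq F$. Summing (1) over $J$ shows that $J$ has no initial mass and no incoming flow. Setting $z$ to zero on $J$ then gives another lift, so minimality forces $z(J)=0$. This proves the claim.

Let $z^{-1}$ be the vector that the proof of Theorem 1 associates with a fixed feasible EP policy. It satisfies (2) on $F$ for some $\theta$. It is positive on all TSCC pairs, so $\partial z^{-1}(J)>0$ for every nonempty proper subset $J$ of a TSCC.

Suppose $k<\infty$, and choose $W$ with $k(W)=k$. For $0\le j<k$, let $z^j$ be a lift as above of a relative interior point of $O_j$. That point has flow graph $G_j$. For $0<\eta\le1$, put
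$$z=\sum_{j=-1}^{k-1}\lambda_jz^j,\qquad\lambda_j=\frac{\eta^{\,k-1-j}}{1+\eta+\dots+\eta^k}.$$
Then $z\in Q$ meets the specifications and is positive on all TSCC pairs. Only $z^{-1}$ can be suboptimal, so the gap is $O(\eta^k)$. By linearity, (2) holds on $F$ with a constant independent of $\eta$.

Let $J\subseteq C_i\setminus\{w_i\}$ be nonempty, and let $j$ be the largest index with $z^j(J)>0$. Then $z(J)\le(k+1)\lambda_j$. There are two cases.

- If $j\ge1$, then $J$ meets $U_{j-1}$. A path to $W$ in $G_{j-1}$ must leave $J$, so $\partial z^{j-1}(J)>0$.
- If $j\le0$, we use $\partial z^{-1}(J)>0$.

In both cases $\partial z(J)\ge c\eta\lambda_j$. Hence (2) holds with $\theta=C/\eta$. By Theorem 1, $\pi_z$ is a feasible EP policy with $\tau(\pi_z)=O(1/\eta)$. Take $\eta=c\,\epsilon^{1/k}$.

If $k=\infty$, let $z^*$ be a lift as above of a connected point of $O_0$, and choose a root in each of its components. Both $z^*$ and $z^{-1}$ satisfy (2) for some fixed $\theta$. So does $(1-\eta)z^*+\eta z^{-1}$, whose gap is $O(\eta)$. Theorem 1 gives EP policies with bounded mixing time. ∎

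### Proof of Theorem 3

Partition $\Pi$ according to the support $E$ of the policy, and discard the supports that have no feasible policy. Let $\mathcal M_E$ be the LMDP obtained by keeping only the actions in $E$ and deleting the unreachable states. On reachable states, the policies with support $E$ are exactly the policies of $\mathcal M_E$ that play every action. These are EP policies of $\mathcal M_E$, so the lower bound of Theorem 2 applies to them.

In the upper bound, take $z^{-1}$ from a feasible policy with support $E$. It is positive on all pairs of $\mathcal M_E$, so the constructed policy also plays every action.

Each support therefore has a supremum reward $R_E^*$ and least mixing time $\Theta(\epsilon^{-1/k_E})$, where $k_E\in\{1,\dots,n_L\}\cup\{\infty\}$. There are finitely many supports, and for small $\epsilon$ only those with $R_E^*=R_\Pi^*$ contribute. Take the largest $k_E$ among them. ∎

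### Proof of Theorem 4

Consider Example 1. The frequencies given there, with $p_0$ taking the remaining mass, define feasible EP policies whose rewards tend to $0$. Thus $R^*=0$.

For $W=\{s_0\}$, induction on $j<k$ shows that $O_j$ consists of the feasible points with
$$f_l=0\quad(l\ge k-j),\qquad p_l=0\quad(l>k-j).$$
Indeed, all the other frequencies can be positive simultaneously, so $U_j=\{s_0,\dots,s_{k-j-1}\}$. The next round forces $p_{k-j}=0$. If $j<k-1$, this forces $f_{k-j-1}=0$. If $j=k-1$, it contradicts $p_1=1/2$. Hence $k(W)=k$.

A connected optimal point would have $s_1$ in its support. It cannot be supported on $s_1$ alone, since then $p_1=1$. Its support would therefore contain $s_0$, and it would survive every round for $W=\{s_0\}$. So no such point exists. As there are $k$ constraints, Lemma 4 shows that the depth is exactly $k$.

Theorem 2 now covers EP, CP and CPU policies. Under any feasible stationary policy, the initial state $s_1$ is recurrent, so the policy is CPU. This covers $\Pi_S$. Finally, apply Lemma 5, using $\Pi_{EP}\subseteq\Pi_{CP}\subseteq\Pi_{CPU}$, and add $n_L-k$ vacuous specifications. ∎

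### Proof of Proposition 1

Mixing an optimal point with a feasible EP distribution shows that the gap is $O(\delta)$. Since $O_0$ is convex and has no connected point, some TSCC pair vanishes throughout $O_0$. Hence $\operatorname{dist}(x^{\pi_\delta},O_0)\ge\delta$, and Lemma 3 shows that the gap is $\Omega(\delta)$.

Basic solutions are given by finitely many affine functions of $\delta$. For small $\delta$, it follows that $x^{\pi_\delta}=x^\circ+O(\delta)$ for one of finitely many points $x^\circ\in O_0$. Since $x^\circ$ is not connected, every root set misses some component $J$ of $x^\circ$. Then $x^{\pi_\delta}(J)\ge c$ and $\partial x^{\pi_\delta}(J)=O(\delta)$. Part 1 of Theorem 1 gives $\tau(\pi_\delta)=\Omega(1/\delta)$. ∎

### Proof of Proposition 2

Each $G_j$ is found by solving one LP per edge. The sets $U_j$ decrease, and the procedure stabilizes once two consecutive ones agree. Thus $k(W)$ is computable in polynomial time, which gives membership in NP. There are at most $n^m$ root sets, which gives the first claim.

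For hardness, take a PARTITION instance with positive integers $a_1,\dots,a_m$. Let $C_i=\{s_i,s_i'\}$, with reward $1$ for staying and reward $0$ for switching. Put $\beta_{s_i}=a_i/\sum_ja_j$, and require the label $\{s_1,\dots,s_m\}$ to have frequency $1/2$.

The uniform policy is feasible, and $R^*=1$. A connected optimal point places all the mass of each $C_i$ on one of its two states. Such a point exists exactly when the integers can be split into two parts of equal sum. ∎

### Proof of Theorem 5

Write $P=T_\pi$, and consider the equation
$$v(I-P)=\beta-\beta P^\infty.\tag{4}$$
For every solution $v$, the sum defining $\operatorname{lag}_\pi(\beta)$ equals $v-vP^N$, so $\operatorname{lag}_\pi(\beta)\le2\|v\|$. The particular solution $v=\beta D$ satisfies $\|v\|\le\operatorname{lag}_\pi(\beta)$.

(1) Up to a factor of two, we may replace $b(\pi)$ by $\max\{1,\|\beta D\|\}$. The group inverse $D$ is the unique solution of a system of polynomial equations in $P$, and $P^\infty=I-(I-P)D$. By the Tarski–Seidenberg theorem, the resulting infimum is a semialgebraic function of $\epsilon$. A positive semialgebraic function is asymptotic at $0^+$ to $c\,\epsilon^{-\alpha}$ for some rational $\alpha$ (Bochnak, Coste, & Roy, 1998). By Theorem 3, $1\le b_\Pi(\epsilon)\le\tau_\Pi(\epsilon)=O(1/\epsilon)$, so $0\le\alpha\le1$.

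(2) A one-state MDP gives $\alpha=0$. Let $\alpha=j/p$ with $1\le j\le p$. Take states $g,h,s_1,\dots,s_p$ and the following deterministic actions.

- At $g$, stay or move to any other state.
- At $h$, stay or move to $g$.
- At $s_l$, action $a$ moves to $g$. Action $a'$ moves to $h$ if $l\le j$, and stays at $s_l$ if $l>j$.

Staying at $g$ or $h$ has reward $1$, and all other rewards are zero. Put $\beta_h=1/2$ and $\beta_{s_l}=1/(2p)$. Writing $f_l=x_{s_la'}$ and $f_0=f_p$, impose
$$x_h=\tfrac12,\qquad x(g,h)=f_0,\qquad x_{s_la}=f_{l-1}\quad(1\le l\le p).$$
By Lemma 5, it suffices to analyze this instance.

For a feasible policy, the coordinates of (4) at $s_l$ and $h$ read
$$v_{s_l}\big(1-P(s_l,s_l)\big)=\frac1{2p}-x_{s_l}+v_gP(g,s_l),\tag{5}$$
$$v_hP(h,g)=v_gP(g,h)+\sum_{l\le j}v_{s_l}\pi(a'|s_l).\tag{6}$$
The coordinate at $g$ follows from these, because both sides of (4) sum to zero.

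*Upper bound.* Put $\rho=\epsilon^{-\alpha}$ and $f_0=\epsilon$. Let $f_l=\epsilon\rho f_{l-1}$ for $l\le j$, and $f_l=\rho f_{l-1}$ for $l>j$. Then $f_p=f_0$ and $0<f_l\le\epsilon$. Balance determines the other unrewarded frequencies, and the two rewarded actions take the remaining mass. For small $\epsilon$, this defines a feasible EP policy with reward $1-O(\epsilon)$. In particular, $R^*=1$.

Solve (5) and (6) with $v_g=0$. By (5), $|v_{s_l}|\le1$ for $l\le j$, and $|v_{s_l}|\le1+\rho$ for $l>j$. We also have $P(h,g)\ge2\epsilon$, and $\pi(a'|s_l)\le\epsilon\rho$ for $l\le j$. So (6) gives $|v_h|\le j\rho/2$. Hence $b(\pi)=O(\epsilon^{-\alpha})$. Rescaling $\epsilon$ by a constant proves the upper bound.

*Lower bound.* Let $\pi\in\Pi_{CPU}$ be feasible with gap at most $\epsilon\le1/4$. The unrewarded pairs have total frequency at most $\epsilon$, so $x_g\ge1/4$. It follows that
$$x_{s_l}\le\epsilon,\qquad P(h,g)\le2\epsilon,\qquad P(g,s)\le4\epsilon\quad(s\ne g).$$
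Put $b=b(\pi)\ge1$ and $v=\beta D$, so that $\|v\|\le b$. If $\epsilon b>1/(32p)$, we are done. Otherwise, the right side of (5) is at least $1/(2p)-5\epsilon b\ge1/(4p)$.

For $l>j$, this gives $\pi(a|s_l)\ge1/(4pb)$, and hence
$$f_l\le4pb\,f_{l-1}.\tag{7}$$
For $l\le j$, it gives $v_{s_l}\ge1/(4p)$. The sum in (6) thus has nonnegative terms, and it is at most $4\epsilon b$. Therefore $\pi(a'|s_l)\le16p\epsilon b\le1/2$, and
$$f_l\le32p\,\epsilon b\,f_{l-1}.\tag{8}$$

If $f_0=0$, then (7) and (8) force every $f_l$ to vanish. No steady-state flow then enters or leaves $h$. So $h$ is absorbing, and the other half of the mass lies in another recurrent class. This contradicts $\pi\in\Pi_{CPU}$.

Hence $f_p=f_0>0$. Chaining (7) and (8) gives $1\le(32p)^p\epsilon^jb^p$, that is, $b\ge\epsilon^{-\alpha}/(32p)$. ∎

## References

Aldous, D., & Fill, J. A. (2002). *Reversible Markov Chains and Random Walks on Graphs*. Unfinished monograph.

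Atia, G. K., Beckus, A., Alkhouri, I., & Velasquez, A. (2021). Steady-state planning in expected reward multichain MDPs. *Journal of Artificial Intelligence Research*, 72. arXiv:2012.02178.

Bewley, T., & Kohlberg, E. (1976). The asymptotic theory of stochastic games. *Mathematics of Operations Research*, 1(3).

Bochnak, J., Coste, M., & Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Borwein, J. M., & Wolkowicz, H. (1981). Facial reduction for a cone-convex programming problem. *Journal of the Australian Mathematical Society, Series A*, 30(3).

Boyd, S., Diaconis, P., & Xiao, L. (2004). Fastest mixing Markov chain on a graph. *SIAM Review*, 46(4).

Brázdil, T., Brožek, V., Chatterjee, K., Forejt, V., & Kučera, A. (2014). Markov decision processes with multiple long-run average objectives. *Logical Methods in Computer Science*, 10(1). arXiv:1104.3489.

Courcoubetis, C., & Yannakakis, M. (1995). The complexity of probabilistic verification. *Journal of the ACM*, 42(4).

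Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49(4).

Kallenberg, L. C. M. (1983). *Linear Programming and Finite Markovian Control Problems*. Mathematisch Centrum.

Klaška, D., Kučera, A., Kůr, V., Musil, V., & Řehák, V. (2024). Optimizing local satisfaction of long-run average objectives in Markov decision processes. *Proceedings of AAAI*. arXiv:2312.12325.

Lovász, L., & Kannan, R. (1999). Faster mixing via average conductance. *Proceedings of STOC*.

Olesker-Taylor, S., & Zanetti, L. (2024). Geometric bounds on the fastest mixing Markov chain. *Probability Theory and Related Fields*. arXiv:2111.05816.

Puterman, M. L. (1994). *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley.

Ross, K. W., & Varadarajan, R. (1989). Markov decision processes with sample path constraints: The communicating case. *Operations Research*, 37(5).

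Sturm, J. F. (2000). Error bounds for linear matrix inequalities. *SIAM Journal on Optimization*, 10(4).

Velasquez, A. (2019). Steady-state policy synthesis for verifiable control. *Proceedings of IJCAI*.
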